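# Factorial lower bounds on the settling time of ladder quantum systems under continuous fidelity-monotone feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a feedback law that never increases the infidelity can bring an equally spaced $n$-level ladder to its top eigenstate. The fields are bounded by a fixed multiple $k$ of the level spacing, $n$ is large, and $B_n=n!/k^n$. We first prove that, if the law is continuous at the target, some states arbitrarily close to the target need time $n^{-O(1)}B_n$ even to halve their distance to it. A degree argument then raises this bound to $n^{-O(1)}B_n^2$ for laws that are differentiable at the target, and for a wider homogeneous class. Both bounds are sharp up to polynomial factors. The first is attained, with exact arrival, by a non-smooth law that is continuous at the target but not necessarily elsewhere. Without continuity at the target, the optimal settling time is of order $n$. The lower bounds hold for every solution, while the finite-time upper bounds hold along a selected solution from each initial state.

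## 1 Introduction

Lyapunov control is a standard method for preparing eigenstates of closed quantum systems [1,2]. The fields are chosen as functions of the state so that a distance to the target does not increase. The closed loop is then simulated, and the resulting pulses are applied to the system.

Smooth laws converge only asymptotically, which has motivated non-smooth designs. Kuang et al. [3] proposed a fractional-power law for two-level systems, with continuity as a means of avoiding chattering. Su, Kuang and Dong [4] extended it to ladders with $n$ levels and $n-1$ fields. Their law is bounded, is continuous at the target, and never increases the infidelity. They state a settling-time estimate that is linear in $n$, and leave the optimization of the law to future work.

Fractional powers alone do not guarantee finite-time convergence: an oscillator with sublinear friction has only two orbits that stop in finite time [5,6]. It is also known that localized linear control of an extended system can produce transients that grow exponentially with its size [7]. These results concern particular laws. We know of no earlier bound on how the settling time must grow with $n$ over all laws that meet the design requirements of [4].

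The contributions of this paper, for equally spaced ladders with fixed $k$ and large $n$, are the following. First, every such law has a factorial worst-case settling time, even near the target. The estimate of [4] therefore fails, and no redesign within these requirements can restore it. Second, the lower bound is squared for differentiable laws and, more generally, for laws with an odd, Lipschitz leading part of degree one. Third, we construct laws that attain both bounds. Lastly, we show that linear time is optimal once continuity at the target is dropped.

| Fidelity-monotone laws | Best worst-case local halving time | Best worst-case settling time |
|---|---|---|
| differentiable at the target | $n^{\pm O(1)}B_n^2$ | $\infty$ |
| continuous at the target | $n^{\pm O(1)}B_n$ | $n^{\pm O(1)}B_n$ |
| arbitrary | $\Theta(n)$ | $\Theta(n)$ |

When solutions are not unique, these times refer to the most favourable solution.

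Several ingredients are borrowed. The source of the factorial is Wannier–Stark localization [8]. Offset fields were used in [9] to repair an uncontrollable linearization. Holding an oscillator at zero velocity in order to shift its phase is the latching technique of wave-energy conversion [10,11]. Static laws are obtained by Krylov's selection argument, in the deterministic form of [12].

## 2 System Model and Control Problem

We use the model of [4] with equally spaced levels, and take the spacing as the unit of frequency:
$$
i\dot\psi=\Big(H_0+\sum_{j=1}^{n-1}u_jH_j\Big)\psi,\qquad H_0=\operatorname{diag}(1,\dots,n),\qquad H_j=i(E_{j+1,j}-E_{j,j+1}).\tag{1}
$$
Here $n\ge3$, the $E_{ij}$ are matrix units, and states are unit vectors up to a phase. The target is $\psi_f=[0,\dots,0,1]^T$, and the infidelity is $V=1-|\psi_n|^2$.

A *Lyapunov law* is a map $u$ from states to $[-k,k]^{n-1}$ such that
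$$
\dot V=-2u_{n-1}\Re(\psi_{n-1}\bar\psi_n)\le0.\tag{2}
$$
A solution is an absolutely continuous path along which $u$ is measurable and (1) holds almost everywhere.

Let $T(u,\psi)$ be the infimum of the times at which some solution from $\psi$ has $V=0$, with $\inf\emptyset=\infty$. Define $\tau(u,\psi)$ in the same way for the condition $\sqrt V\le\frac12\sqrt{V(\psi)}$. The *settling time* and the *local halving time* are
$$
T(u)=\sup_\psi T(u,\psi),\qquad \tau(u)=\limsup_{V(\psi)\downarrow0}\tau(u,\psi)\le T(u).
$$
The problem is to minimize them under a regularity requirement at the target.

For $\psi_n=r_ne^{i\phi_n}\ne0$, we number the other levels downwards. Put $m=n-1$ and
$$
z_l=\psi_{n-l}e^{-i\phi_n}\ \ (1\le l\le m),\qquad z_1=x+iy,\qquad v=u_{n-1},\qquad c_l=u_{n-1-l}\ \ (1\le l<m).
$$
Then $V=|z|^2$, condition (2) reads $vx\ge0$, and (1) becomes
$$
\dot z=i\big(A(c)-\vartheta\big)z-r_nv\,e_1,\qquad \vartheta=vy/r_n.\tag{3}
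$$
Here $e_1$ is the first basis vector, and $A(c)$ is the Hermitian tridiagonal matrix with $A_{ll}=l$ and $A_{l,l+1}=-ic_l$. We write $K(c)$ for its block with indices $2,\dots,m$. If a law is continuous at the target, then $c$ tends to a constant vector $c^*$ as $z\to0$.

Throughout, $B_n=n!/k^n$. The constants $C$, which may change from line to line, depend only on $k$. So do the constants in $O(\cdot)$ and the threshold in "large $n$". The symbol $o(\cdot)$ refers to $z\to0$ with $n$ fixed.

## 3 Convergence Time Analysis

### 3.1 Laws Continuous at the Target

Define, with $d$ running over integers,
$$
\Pi(N)=\prod_{2k\le d\le N}\frac{d-k}{k},\qquad T_n=\frac{\Pi(n-3)}{k}.
$$
By Stirling's formula, $T_n$ and $\Pi(n-4)$ are at least $n^{-C}B_n$.

**Lemma 1.** Consider a Hermitian tridiagonal matrix with diagonal $l_0,l_0+1,\dots,m$ and off-diagonal entries of modulus at most $k$. Let $f$ be a unit eigenvector whose eigenvalue is at least an integer $M\le m$. Then $|f_{l_0}|\le1/\Pi(M-l_0)$.

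**Proof.** Let $d=M-l\ge2k$. Row $l$ of the eigenvalue equation gives $d|f_l|\le k|f_{l-1}|+k|f_{l+1}|$. If $|f_{l-1}|\le|f_l|$, it follows that
$$
|f_l|\le\frac{k}{d-k}|f_{l+1}|\le|f_{l+1}|.
$$
Induction from $f_{l_0-1}=0$ proves the claim. ∎

**Theorem 1.** For every $n\ge3$, every Lyapunov law that is continuous at the target satisfies
$$
\limsup_{V(\psi)\downarrow0}T(u,\psi)\ge T_n,\qquad \tau(u)\ge T_n/2.
$$

**Proof.** Let $f$ be a unit eigenvector of $K(c^*)$ for its largest eigenvalue $\Omega\ge m$, extended by $f_1=0$. By Lemma 1,
$$
\beta:=|(A(c^*)-\Omega)f|=|c_1^*f_2|\le1/T_n.
$$
By (3), the component $a=\langle f,z\rangle$ satisfies
$$
\dot a=i(\Omega-\vartheta)a+i\langle(A(c)-\Omega)f,z\rangle .
$$
If $|c-c^*|_\infty\le\Delta$ along the solution, then $\|A(c)-A(c^*)\|\le2\Delta$. Hence
$$
|z(t)|\ge|\langle f,z(0)\rangle|-(\beta+2\Delta)\int_0^t|z(s)|\,ds.\tag{4}
$$
Take $z(0)=\varepsilon f$. Since $|z|$ does not increase, $|z(t)|\ge\varepsilon\big(1-(\beta+2\Delta)t\big)$. Continuity at the target allows $\Delta\to0$ as $\varepsilon\to0$, and both bounds follow. ∎

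**Remark 1.** Slow states are typical. All but a fraction $1/n$ of the sphere $|z|=\varepsilon$ satisfies $|\langle f,z\rangle|\ge\varepsilon/n$, and by (4) these states need time $(1-o(1))T_n/n$ to reach the target.

**Remark 2.** Inequality (4) does not use (2). If monotonicity is relaxed to $V(t)\le M^2V(0)$, the settling time is still at least $T_n/M$. For a bounded law that is continuous at the target, a polynomial settling time thus forces a factorial overshoot.

### 3.2 First-Order Homogeneous Laws

We call a law *first-order homogeneous* if it is continuous at the target and $v=h(z)+o(|z|)$, where $h$ is Lipschitz and $h(sz)=sh(z)$ for all real $s$. No bound on the Lipschitz constant is imposed. Every Lyapunov law that is differentiable at the target has this form. Such a law cannot reach the target in finite time, since $|\dot z|/|z|$ is bounded near it.

**Theorem 2.** For large $n$, every first-order homogeneous Lyapunov law satisfies $\tau(u)\ge n^{-C}B_n^2$.

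**Proof.** Put $A=A(c^*)$ and consider the limit system
$$
\dot z=iAz-h(z)e_1.\tag{5}
$$
Condition (2) gives $h(z)x\ge0$, and so $h=0$ where $x=0$. If a solution of (3) has $|z(0)|=\varepsilon$, then $z/\varepsilon$ solves (5) up to a uniform error $o(1)$. By Gronwall's inequality, it stays within $o(1)$ of the corresponding solution of (5) on bounded time intervals. It therefore suffices to find a solution of (5) with
$$
|z(t)|\ge e^{-\gamma(t+1)}|z(0)|>0,\qquad 0\le\gamma\le n^CB_n^{-2}.\tag{6}
$$

If some $c_l^*=0$, a state supported beyond index $l$ keeps its norm, and (6) holds. Assume then that all $c_l^*\neq0$. The eigenvalues $\mu_1<\dots<\mu_m$ of $A$ lie in $[1-2k,m+2k]$, and $\mu_m\ge m$. Let $b_l$ be the modulus of the first entry of the $l$th unit eigenvector.

We look for a solution $z(t)=e^{-\gamma t}Z(\nu t)$ with $Z(\phi+\pi)=-Z(\phi)$, in three steps.

**Step 1: a fixed-point problem.** Choose an open disc $D\subset\mathbb C$ with centre $\mu_m$ and radius in $[\frac12,1]$ whose boundary is at distance at least $1/(8n)$ from the spectrum. This is possible because the excluded radii have measure less than $1/4$. For $\zeta=\nu+i\gamma\in\bar D$ we have $\nu\ge m-1$ and $|\gamma|\le1$. For large $n$ and every odd $p\ne1$, it follows that
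$$
\|(ip\nu-\gamma-iA)^{-1}\|\le\frac{2}{|p|n}.\tag{7}
$$
Let $X$ be the space of real continuous functions with $v(\phi+\pi)=-v(\phi)$, and let $\hat v_p$ denote Fourier coefficients. For $(v,\zeta)\in X\times\bar D$, define
$$
Z(\phi)=e^{i\phi}\operatorname{adj}(\zeta-A)e_1-\sum_{p\text{ odd},\ p\ne1}\hat v_pe^{ip\phi}(ip\nu-\gamma-iA)^{-1}e_1 .
$$
By (7), this map is continuous and takes bounded sets to bounded sets of $H^1$. It is therefore compact as a map into continuous functions. Moreover $Z\not\equiv0$, because the last entry of $\operatorname{adj}(\zeta-A)e_1$ has modulus $\prod_l|c_l^*|$.

For $s\in[0,1]$, consider the equations
$$
v-s\,h(Z)=0,\qquad \det(\zeta-A)-i\hat v_1=0.\tag{8}
$$
Comparing Fourier coefficients shows that every solution satisfies
$$
\nu Z'=(iA+\gamma)Z-ve_1.\tag{9}
$$

**Step 2: a priori bounds.** Take a solution of (8). Let $x$ be the real part of the first entry of $Z$, and let $G$ be the first entry of $(iA+\gamma)Z$. Then $\nu x'=\Re G-v$.

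Multiply this by $\operatorname{sign}x$ and average over a period. The left side averages to zero, and $v\operatorname{sign}x=|v|$. With normalized $L^1$ norms, we obtain $\|v\|_1\le\|G\|_1$.

Now $|\hat G_p|\le(k+2)|\hat Z_p|$ and $|\hat v_p|\le\|v\|_1$. By (7) and Parseval's identity, $\|G\|_1\le|\hat G_1|+C\|v\|_1/n$. Hence, for large $n$,
$$
|\hat v_1|\le\|v\|_1\le2|\hat G_1|.\tag{10}
$$
The right side depends only on $\zeta$ and is bounded on $\bar D$. Thus $Z$ is bounded in $L^2$, and $Z'$ is bounded in $L^1$ by (9). So $Z$ and $v$ are uniformly bounded, independently of $s$.

Suppose that $\zeta$ is not an eigenvalue. Then $\hat v_1\ne0$ and $\hat Z_1=i\hat v_1(\zeta-A)^{-1}e_1$, so (10) gives
$$
\frac12\le\sum_l b_l^2\,\frac{|\mu_l|+1}{|\zeta-\mu_l|}.
$$
If $\mu_l<m-2$, then $|\zeta-\mu_l|\ge1$, and therefore $|\zeta-\mu_l|(|\mu_l|+1)\ge\nu$. These terms contribute at most
$$
\nu^{-1}\sum_lb_l^2(|\mu_l|+1)^2\le(k+2)^2/\nu\le1/4 .
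$$
For the other terms, Lemma 1 gives $b_l\le1/\Pi(n-4)$. Consequently every solution of (8) satisfies
$$
\operatorname{dist}(\zeta,\operatorname{spec}A)\le n^CB_n^{-2}<\frac1{8n}.\tag{11}
$$

**Step 3: the degree.** By Step 2, for large $M$ no solution of (8) lies on the boundary of $\{\|v\|_\infty<M\}\times D$. At $s=0$, the solutions are the points $(0,\mu_l)$ with $\mu_l\in D$. Each has index $+1$, since the derivative is block triangular, with the identity and a nonzero complex multiplication on its diagonal. By Lemma 4 in the Appendix, (8) has a solution at $s=1$.

By (9) and homogeneity, $z(t)=e^{-\gamma t}Z(\nu t)$ solves (5). Its norm is nonincreasing, is not identically zero, and is multiplied by $e^{-\gamma\pi/\nu}$ over each interval of length $\pi/\nu\le1$. Together with (11), this proves (6). ∎

## 4 Controller Design

### 4.1 A Discontinuous Law

The following elementary result serves as a benchmark.

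**Theorem 3.** Every Lyapunov law satisfies $\tau(u)\ge3(n-2)/(8k)$. There is a Lyapunov law with
$$
T(u)\le\pi(n-1)\Big(1+\Big\lceil\frac{\pi}{2\arctan2k}\Big\rceil\Big).
$$

**Proof.** By (3), $W=\sum_l(l-1)|z_l|^2$ satisfies $|\dot W|\le2kV(0)$ and $W\le(n-2)V$. If $z(0)$ is supported on index $m$, then $W(0)=(n-2)V(0)$. This gives the lower bound.

For the upper bound, we empty the levels $j=1,\dots,n-1$ in turn, using only $u_j$ for level $j$. A constant $u_j$ rotates the Bloch vector of $(\psi_j,\psi_{j+1})$ at angular speed at least $1$. The axis lies in a fixed plane through the pole $\psi_j=0$, and is tilted from that pole by $\arctan2u_j$.

Wait with $u_j=0$, for a time at most $\pi$, until the Bloch vector lies in this plane. If its angle from the pole is $\theta$, tilt the axis towards it by $\theta'=\min(\theta/2,\arctan2k)$ and perform a half-turn. The vector returns to the plane at angle $\theta-2\theta'$. It moves from the lowest to the highest point of its circle, so $|\psi_j|$ decreases throughout.

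Repeating the half-turn empties level $j$ and respects (2). Lemma 6 in the Appendix turns these controls into a law with the stated settling time. ∎

### 4.2 A Smooth Law

The remaining two designs keep the lower fields constant near the target.

**Lemma 2.** For large $n$ there are $c_2,\dots,c_{m-1}\in[k-n^{-3},k]$ with the following property. The eigenvalues $\Omega_2<\dots<\Omega_m$ of $K(c)$, and the moduli $\beta_l$ of the first entries of its unit eigenvectors, satisfy for all $l,j$
$$
\Omega_{l+1}-\Omega_l\ge\tfrac12,\qquad|\Omega_l+\Omega_j|\ge n^{-7},\qquad\operatorname{dist}(\Omega_l,\mathbb Z)\ge n^{-7},\qquad\beta_l\ge n^{-C}/B_n.
$$

**Proof.** After a diagonal unitary change of basis, $K(c)$ is real with off-diagonal entries $c_l$. Let $c^0=(k,\dots,k)$.

Deleting the first or the last row and column of $K(c^0)$ gives two matrices that differ by the identity. Both spectra interlace that of $K(c^0)$, so its gaps are at least $1$. On the cube $[k-n^{-3},k]^{m-2}$, each eigenvalue moves by at most $2n^{-3}$, and the gaps remain at least $1/2$. The second-order perturbation formula then bounds all second partial derivatives of the eigenvalues by $4$. Their first partial derivatives thus vary by at most $4n^{-2}$ on the cube.

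Let $(\Omega,f)$ be a normalized eigenpair at $c^0$. Since $\partial_j\Omega=2f_jf_{j+1}$,
$$
k(\partial_{j-1}\Omega+\partial_j\Omega)=2(\Omega-j)f_j^2,\tag{12}
$$
where terms outside the index range are zero. We claim that some index $j$ has $|\Omega-j|\ge\frac12$ and $f_j^2\ge1/(Cn)$.

Choose $j$ with $f_j^2\ge1/n$. If $|\Omega-j|<\frac12$, let $j',j''$ be the next two indices on one side of $j$. Row $j'$ of the eigenvalue equation gives $k|f_j|\le\frac32|f_{j'}|+k|f_{j''}|$, so $j'$ or $j''$ has the required property. By (12), each $\Omega_l$ has a partial derivative of modulus at least $1/(Cn)$ at $c^0$, and hence on the whole cube.

The same holds for each sum with $|\Omega_l+\Omega_j|\le1$ at $c^0$. Indeed, summing (12) gives $k\sum_i\partial_i\Omega=\Omega-\sum_iif_i^2\le\Omega-2$, so $k\sum_i\partial_i(\Omega_l+\Omega_j)\le-3$. The other sums have modulus at least $1/2$ on the cube.

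Each eigenvalue can approach only one integer. Each of the $O(n^2)$ non-resonance conditions therefore fails on a fraction $O(n^{-3})$ of the cube, and some point satisfies all of them. The bound on $\beta_l$ follows from Lemma 5 in the Appendix. ∎

We fix these values of $c_2,\dots,c_{m-1}$ for the rest of the section.

**Theorem 4.** For large $n$, the smooth Lyapunov law with these constant fields, $c_1=n^{-8}$ and $u_{n-1}=k\Re(\psi_{n-1}\bar\psi_n)$ satisfies $\tau(u)\le n^CB_n^2$.

**Proof.** We use the observability argument of Haraux [13]. The limit system is (5) with $h=kx$. The eigenvalues $\mu_l$ of $A$ are within $n^{-8}$ of $1,\Omega_2,\dots,\Omega_m$, so the $2m$ numbers $\pm\mu_l$ are $n^{-8}$-separated. Lemma 5 gives $b_l\ge n^{-C}/B_n$.

Let $a_l$ be the eigen-coordinates of $z(0)$. The output of the undamped system is $x_0(t)=\Re\sum_lb_la_le^{i\mu_lt}$. For $S=n^{10}$, expanding the square gives
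$$
\int_0^Sx_0^2\,dt\ge\Big(\frac S2-Cn^9\Big)\sum_lb_l^2|a_l|^2\ge n^{-C}B_n^{-2}|z(0)|^2 .
$$
Duhamel's formula gives $|x(t)-x_0(t)|\le k\int_0^t|x|$, so $\|x_0\|\le(1+kS)\|x\|$ in $L^2(0,S)$. Thus
$$
|z(0)|^2-|z(S)|^2=2k\|x\|^2\ge n^{-C}B_n^{-2}|z(0)|^2 .
$$
Every solution of (5) therefore shrinks by a factor $4$ within time $n^CB_n^2$. The approximation stated after (5) completes the proof. ∎

### 4.3 A Finite-Time Law Continuous at the Target

The next design first moves the infidelity into $z_1$ at constant $V$, and only then removes it. The transfer is driven by stopping and releasing the rotation of $z_1$.

A *schedule* of length $L$ is an even number of release times $t_1<\dots<t_N$ such that consecutive terms of $0,t_1,\dots,t_N,L$ differ by at least $4$. Its signal $\chi$ is the continuous function with $\chi(0)=1$, with $\dot\chi=i\chi$ on each $[t_p,t_p+\pi]$, and with $\dot\chi=0$ elsewhere. Put
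$$
I_l=\int_0^Le^{-i\Omega_lt}\chi(t)\,dt,\qquad l=2,\dots,m.
$$

**Lemma 3.** For large $n$ there is $Q\in[n,n^C]$ with the following property. For each $R\ge Q$ there are $N$, a length $L\in[R,QR]$, and a schedule depending continuously on $d\in\mathbb C^{m-1}$, $|d|_\infty\le R$, such that $|I-d|_\infty\le R/4$.

**Proof.** Choose $P\in[5,6]$ such that all $(\Omega_l+\Omega_j)P$, and all $(\Omega_l-\Omega_j)P$ with $l\ne j$, are at distance at least $n^{-10}$ from $2\pi\mathbb Z$. By Lemma 2, each condition excludes a set of measure $O(n^{-3})$, so $P$ exists.

Let $h_l=\int_0^\pi e^{i(1-\Omega_l)t}dt$. Lemma 2 gives $|h_l|,|\Omega_l|\ge n^{-C}$. Integration by parts yields
$$
I_l=\frac{h_l}{\Omega_l}\sum_{p=1}^N(-1)^{p-1}e^{-i\Omega_lt_p}+O(n^7).
$$
For even $N\ge R$, take $L=(N+1)P$ and $t_p=pP+\xi_p$, where
$$
\xi_p=\frac{2(-1)^{p-1}}{N}\,\Re\sum_j\frac{id_j}{h_j}e^{i\Omega_jpP}.
$$
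Expand $e^{-i\Omega_l\xi_p}=1-i\Omega_l\xi_p+O(n^2\xi_p^2)$. The part of the linear term containing $d_l$ contributes exactly $d_l$. All other constant and linear terms give geometric sums, which are at most $n^C$ by the choice of $P$. Hence, for some $Q_0\in[n,n^C]$ independent of $R$ and $N$,
$$
|\xi_p|\le Q_0R/N,\qquad|I_l-d_l|\le Q_0(1+R^2/N).
$$
Take $Q=66Q_0$, and let $N$ be the least even integer with $N\ge8Q_0R$. Then $|\xi_p|\le1/8$, so the $t_p$ form a schedule, and the stated bounds hold. ∎

**Theorem 5.** For large $n$ there is a Lyapunov law that is continuous at the target and satisfies $T(u)\le n^CB_n$. Near the target, $u_1,\dots,u_{n-2}$ are constant and $|u_{n-1}|\le V^{1/4}$.

**Proof.** Apply Lemma 3 with $R=Q$, obtaining a length $L$, and put $\delta=L^{-2}$. Apply it again with $R'=10/\delta$, obtaining a length $L'$. Set
$$
c_1=\eta=(L')^{-2}.
$$
The numbers $L$, $L'$, $1/\delta$ and $1/\eta$ all lie in $[n,n^C]$.

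Let $a_2,\dots,a_m$ be the coordinates of $(z_2,\dots,z_m)$ in the eigenbasis of $K$, normalized so that the first entries of the eigenvectors are positive. Put
$$
g_l=\eta\beta_l,\qquad g=\min_lg_l\ge n^{-C}/B_n,\qquad F=\sum_lg_la_l,\qquad\sigma=\sum_lg_l|a_l|,\qquad s_l=a_l/g_l .
$$
Then $\sum_lg_l^2=\eta^2$, and (3) reads
$$
\dot z_1=i(1-\vartheta)z_1+F-r_nv,\qquad\dot a_l=i(\Omega_l-\vartheta)a_l-g_lz_1.\tag{13}
$$

Call $v$ *admissible* if $vx\ge0$ and $|v|\le|z|^{1/2}$. For sufficiently small $|z|$, the following three modes are admissible.

- *Free:* $v=0$.
- *Latch:* on $x=0$, take $v=(\Re F-y)/(r_n-y^2/r_n)$. This keeps $x=0$ and gives $\dot y=\Im F$.
- *Brake:* take $v=\operatorname{sign}(x)|z|^{1/2}$ until $x=0$. Since $\frac d{dt}|x|\le-\frac12|x|^{1/2}$, this lasts at most $4|z(0)|^{1/2}$.

The first two modes conserve $|z|$.

In each stage below, time starts at zero, and we write $\varepsilon=|z(0)|$, $\rho=|z_1(0)|$ and $\sigma_0=\sigma(0)$. We assume that $\varepsilon$ is small in terms of $n$.

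An admissible control gives $\frac d{dt}|z_1|\le\sigma$ and $\dot\sigma\le\eta^2|z_1|$. Comparison with the corresponding linear system shows that, for $0\le t\le S\le1/\eta$,
$$
|z_1(t)|\le2(\rho+S\sigma_0),\qquad\sigma(t)\le\sigma_0+2\eta^2S(\rho+S\sigma_0).\tag{14}
$$
Since $|\vartheta|\le2\varepsilon^{3/2}$, we also have, uniformly over admissible controls,
$$
e^{-i\Omega_lt}a_l(t)=a_l(0)-g_l\int_0^te^{-i\Omega_lt'}z_1(t')\,dt'+o(\varepsilon).\tag{15}
$$

Call a nonzero state *ready* if $x=0$ and $\sigma\le\delta|y|$. The proof has five steps.

**Step 1: reaching a ready state.** Brake until $x=0$. If the resulting state is zero or ready, this step is complete. Otherwise, restart the clock. We then have $\rho<\sigma_0/\delta\le L'\sigma_0$. Since also $\sigma_0\ge g|a(0)|$, an error $o(\varepsilon)$ is $o(\sigma_0)$.

Choose $d$ with $|d_l|=R'$ and $\Im(a_l(0)\bar d_l)=R'|a_l(0)|$, and take its schedule of length $L'$. Use the free mode on each $[t_p,t_p+\pi]$. At other times, brake if $x\ne0$ and latch once $x=0$. By (14) and (15),
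$$
|z_1|\le4L'\sigma_0,\qquad\sigma\le2\sigma_0,\qquad\Big|F(t)-\sum_lg_la_l(0)e^{i\Omega_lt}\Big|\le4\eta^2L'^2\sigma_0+o(\sigma_0).
$$
The function $q=\Im(\bar\chi z_1)$ satisfies $\dot q=\Im(\bar\chi F)$ in the free and latch modes. The braking intervals add a total error $o(\varepsilon)$. Since $\chi(L')=1$,
$$
\begin{aligned}
y(L')&\ge-\rho+\Im\sum_lg_la_l(0)\bar I_l-4\eta^2L'^3\sigma_0-o(\sigma_0)\\
&\ge\Big(\frac34R'-\frac1\delta-2\Big)\sigma_0\ge\frac{2\sigma_0}{\delta}.
\end{aligned}
$$
The state at time $L'$ is therefore ready.

**Step 2: an exact displacement at constant $V$.** Start from a ready state, and let $s'$ be any vector with
$$
|s_l'-e^{i\Omega_lL}s_l(0)|\le10\rho\quad\text{for all }l.\tag{16}
$$
We claim that a state with $s=s'$ and $x=0$ can be reached at time $L$, with $|z|$ and the sign of $y$ unchanged.

For $|d|_\infty\le R$, take the schedule of length $L$. Latch until $t_1$. From each $t_p$, move freely until the zero of $x$ near $t_p+\pi$, and then latch until the next release or until time $L$.

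We check that this is well defined. By (14), $|F|\le\sigma\le2\delta\rho$. Since $vx=0$, it follows that $\big||z_1|-\rho\big|\le2\delta L\rho\le\rho/2$. During a free interval,
$$
z_1(t)=z_1(t_p)e^{i(t-t_p)}+O(\delta\rho),\qquad\dot x=-y+O(\delta\rho).
$$
So $x$ has exactly one zero within $\frac12$ of $t_p+\pi$. This zero is transversal and lies within $O(\delta)$ of $t_p+\pi$, and $y$ has changed sign there. The final state thus depends continuously on $d$. Since $N$ is even, the final sign of $y$ is the initial one.

The same estimates give $z_1=iy(0)\chi+O(\delta L\rho)$ on $[0,L]$. Define the continuous map $J$ by
$$
e^{-i\Omega_lL}s_l(L)=s_l(0)-iy(0)J_l(d).
$$
Readiness gives $\rho\ge g|a(0)|$, so an error $o(\varepsilon)$ is $o(\rho)$. By (15), Lemma 3 and $\delta L^2=1$,
$$
|J(d)-d|_\infty\le R/4+O(1)+o(1)\le R/2 .
$$
If $|d'|_\infty\le R/2$, the map $d\mapsto d'+d-J(d)$ sends the polydisc $|d|_\infty\le R$ into itself. Brouwer's theorem gives $d$ with $J(d)=d'$. Since $R\ge20$, the claim follows.

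**Step 3: emptying the lower levels.** As long as $|s|_\infty>\rho$, apply Step 2 with
$$
s_l'=\big(1-\rho/|s|_\infty\big)e^{i\Omega_lL}s_l .
$$
All $|a_l|$ shrink by the same factor and $|y|$ grows, so the state remains ready.

Let $a^0$ and $\rho_0$ be the values at the start of this step. After $j$ applications, write $|a_l|=(1-\theta_j)|a_l^0|$ with $0\le\theta_j<1$. Conservation of $|z|$ gives
$$
\rho_j^2=\rho_0^2+\big(1-(1-\theta_j)^2\big)|a^0|^2\ge(g^2+\theta_j)|a^0|^2 .
$$
Therefore
$$
\theta_{j+1}-\theta_j=\frac{\rho_j}{\max_l(|a_l^0|/g_l)}\ge g\sqrt{g^2+\theta_j}.
$$
Each application increases $\sqrt{g^2+\theta_j}$ by at least $g/3$. After at most $5/g$ applications, we have a ready state with $|s|_\infty\le\rho$. For this state $|a|\le\eta\rho$, so its norm $\varepsilon$ is at most $2\rho$.

**Step 4: exact arrival.** Solve (3) backwards from $z(0)=0$ with $v(t)=t^2$. As $t\uparrow0$,
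$$
z(t)=\tfrac13|t|^3\big(e_1+o(1)\big),
$$
so this control is admissible for small $|t|$. Stop when $|z|$ first equals $\varepsilon$. At that time $z=\varepsilon(e_1+o(1))$.

Continue backwards in the free mode. Since $|F|\le\eta\varepsilon$, the coordinate $x$ changes sign within time $\pi$. Let $z^*$ be the state at a zero of $x$. Then $|z^*|=\varepsilon$, and $z^*$ is steered admissibly to the target in time at most $4$.

By (13), the coordinates of $z^*$ satisfy $|s_l^*|\le\int|z_1|\,dt\le4\varepsilon\le8\rho$. Hence $|a^*|\le4\eta\varepsilon$, and $y^*\ne0$. System (3) is invariant under $(z,v)\mapsto(-z,-v)$, so we may give $y^*$ the sign of the current $y$.

The vector $s'=s^*$ satisfies (16). Step 2 leads to a state with the same $s$, $x$, norm and sign of $y$ as $z^*$, which is $z^*$ itself.

**Step 5: the feedback law.** Steps 1–4 give $V_0>0$ such that every state with $V\le V_0$ is steered admissibly to the target within time
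$$
5+L'+(5/g+1)L\le n^CB_n .
$$
From any other state, first use the controls of Theorem 3 until $V=V_0$. After arrival, keep $v=0$.

Let $U(\psi)$ be the set of values in $[-k,k]^{n-1}$ that satisfy (2). Where $V<V_0$, require in addition that $c$ has the constant value chosen above and that $|v|\le V^{1/4}$. These sets are nonempty and convex, and their graph is closed. Lemma 6 gives a law with $u(\psi)\in U(\psi)$ and $T(u)\le n^CB_n$. Every such law is continuous at the target. ∎

## 5 Numerical Examples

The values in this section are evaluations of the explicit bounds above.

Take first $k=1.5$, the largest gain in the example of [4], and $n=20$. By Theorem 1, every Lyapunov law that is continuous at the target has $T(u)>8.9\times10^9$. The law of Theorem 3 has $T(u)<180$. For weaker fields the gap appears in shorter ladders. With $k=0.01$ and $n=6$, the two bounds are $5.8\times10^8$ and $1257$.

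Next, consider the three-level law of [4], for which $|u_1|\le1.5|\psi_1|^{1/3}$. Here $c^*=0$, so (4) holds with $\beta=0$ and $\Delta=1.5\,\varepsilon^{1/3}$. Take $|\psi_1|=|\psi_2|=\varepsilon/\sqrt2$, which meets the ordering condition on the initial state in [4]. The arrival time is at least $\varepsilon^{-1/3}/(3\sqrt2)$. For $\varepsilon=10^{-6}$ this exceeds $23$, whereas the estimate $18V(0)^{1/6}$ used in [4] gives $0.18$.

## 6 Conclusion

For bounded, fidelity-monotone feedback on an equally spaced ladder, the best convergence time is governed by the regularity of the law at the target. It is linear in $n$ for arbitrary laws and, up to polynomial factors, equals $n!/k^n$ for laws continuous at the target. For first-order homogeneous laws, the best local halving time is the square of that quantity.

The laws of Theorems 3 and 5 are syntheses: they specify one solution from each state, and other solutions of the discontinuous closed loop are not controlled. We have not determined whether a law that is continuous on a whole neighbourhood of the target, with unique solutions, can attain the bound of Theorem 1. The polynomial factors have not been optimized.

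## Appendix

The following standard facts are used above.

**Lemma 4** (Leray–Schauder [14]). Let $O$ be a bounded open subset of a real Banach space $E$, and let $\Phi:[0,1]\times\bar O\to E$ be continuous with relatively compact image. Suppose that no $\Phi(s,\cdot)$ has a fixed point on $\partial O$, and that $\deg(I-\Phi(0,\cdot),O,0)\ne0$. Then $\Phi(1,\cdot)$ has a fixed point in $O$.

**Lemma 5.** Consider an $N\times N$ Hermitian tridiagonal matrix whose diagonal entries are consecutive integers and whose off-diagonal entries have moduli $c_j\in(0,k]$. The first entry of each unit eigenvector has modulus at least
$$
\prod_jc_j\Big/\prod_{d=1}^{N-1}(d+4k).
$$

**Proof.** The eigenvalues $\mu_1<\dots<\mu_N$ are simple. Taking residues in the corner entry of the resolvent shows that the product of the first and last entries of the $l$th eigenvector has modulus $\prod_jc_j/\prod_{j\ne l}|\mu_l-\mu_j|$. Weyl's inequality gives $|\mu_l-\mu_j|\le|l-j|+4k$, and the product of these bounds is largest for $l=1$. ∎

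**Lemma 6** (selection; cf. [12]). Let $U(\psi)\subset[-k,k]^{n-1}$ be nonempty convex sets with closed graph, whose elements satisfy (2). Suppose that, from every state, some measurable control with $u(t)\in U(\psi(t))$ almost everywhere reaches the target by time $T_0$ and stays there. Then some Lyapunov law satisfies $u(\psi)\in U(\psi)$ and $T(u)\le T_0$.

**Proof.** Fix $\psi$. Since (1) is affine in $u$, weak-$*$ convergence of controls implies locally uniform convergence of trajectories. By the convergence theorem for convex-valued maps with closed graph [15], the constraint $u(t)\in U(\psi(t))$ passes to such limits. The constrained controls on $[0,\infty)$ that reach the target earliest thus form a nonempty weak-$*$ compact set.

On this set, minimize successively the functionals $\int_0^\infty e^{-qt}u_j(t)\,dt$, with $q\in\mathbb N$ and $1\le j<n$, in a fixed order. By uniqueness of the Laplace transform, exactly one control $u_\psi$ remains.

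Controls can be shifted and concatenated, and each functional is the sum of a term for the initial part and a positive multiple of its value on the tail. Hence $u_\psi(t+\cdot)=u_{\psi(t)}$ along the selected trajectory.

Let $u(\psi)$ be a limit point of $h^{-1}\int_0^hu_\psi(t)\,dt$ as $h\downarrow0$. Convexity and the closed graph give $u(\psi)\in U(\psi)$. By Lebesgue differentiation, $u(\psi(t))=u_\psi(t)$ almost everywhere. The selected trajectory is therefore a solution of the closed loop. ∎
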